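\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bs}{\boldsymbol{s}}

\begin{document}

\title{\textbf{Relevance Curves and the Architecture\\ of Ising Learning Machines}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The architecture of a fully connected Ising learning machine, with couplings $\pm J$ and no fields, consists of $\binom n2$ signs. Architectures are compared through the curve that gives their relevance as a function of their resolution. We ask how many such curves there are, and we prove that their number $M_n$ satisfies $\log_2M_n=\binom n2-O(n^{5/3}\log^3n)$. This follows from two results on large machines: {\em i)} the exact curve determines the degeneracy of the energy levels, and {\em ii)} every machine with $m$ spins can be extended by $O(m^{2/3}\log^3m)$ spins so that all its couplings can be computed from the degeneracies of the extension. The added couplings and the decoding rule depend only on a ground state of the machine and on the number of frustrated couplings at each spin. We do not prove that a typical machine is determined by its curve.
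\end{abstract}

\section{Introduction}

Statistical mechanics describes a system through the number of states that it has at each energy. The theory of maximally informative representations applies this description to learning machines~\cite{cjmrs,MR}. If the hidden states $\bs$ of a machine have distribution $p(\bs)$, their energy is the coding cost $E_{\bs}=-\log p(\bs)$. The entropy $H[\bs]$ of the state is called the {\em resolution}, and the entropy $H[E]$ of its energy is called the {\em relevance}.

Duranthon, Marsili and Xie~\cite{DMX} used these quantities to rank the Ising learning machines
\begin{equation}
\label{model}
p(\bs)\propto e^{-J\epsilon(\bs)},\qquad
\epsilon(\bs)=-\sum_{i<j}J_{i,j}s_is_j,\qquad \bs\in\{\pm1\}^n.
\end{equation}
Here the {\em architecture} $\hat J$ is a symmetric matrix of signs $J_{i,j}=\pm1$. As $J$ ranges over $(0,\infty)$, the point $(H[\bs],H[E])$ traces a subset of the plane that we call the {\em relevance curve} of $\hat J$. It depends on $\hat J$ only through the degeneracy $W(\epsilon)$, the number of states with $\epsilon(\bs)=\epsilon$. A footnote of Ref.~\cite{DMX} records the number of curves found by exhaustive enumeration,
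\[
M_n=2,\ 3,\ 7,\ 16,\ 54,\ 219,\ 1625\qquad(n=3,\ldots,9).
\]
Permutations of the spins and gauge transformations $J_{i,j}\to\tau_iJ_{i,j}\tau_j$, with $\tau_i=\pm1$, leave $W$ unchanged. The number of architectures up to their combined action is $2,3,7,16,54,243,2038$~\cite{MS}. So the curve identifies the architecture for $n\le7$, and it starts to lose information at $n=8$. This raises the question of how large the loss becomes. Is the search for a machine of maximal relevance a choice among about $2^{n^2/2}$ different curves, or among far fewer?

This paper shows that
\begin{equation}
\label{main}
\log_2M_n=\binom n2-O\!\left(n^{5/3}\log^3n\right).
\end{equation}
There are two steps. First we show that, for large $n$, the relevance curve determines $W$, even though it does not record which value of $J$ belongs to each of its points. Secondly, we attach to an arbitrary machine a sub-extensive set of spins, which we call a {\em probe}. The couplings of the machine can then be read from the degeneracies of the whole system, given $O(n\log n)$ bits about a ground state.

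The obstacle in the second step is that all couplings have the same strength and none can be switched off. Flipping two spins in a ground state costs $O(n)$, so the excitations that reveal the $\binom n2$ couplings are crowded into $O(n)$ levels. Higher levels mix the couplings non-linearly. The probe uses divisibility to get around this. Modulo a large integer, it cancels all low-lying excitations except those that flip two spins of the machine. It also spreads these over many levels and gives them different multiplicities.

Whether an Ising spectrum identifies the interactions has been studied for unsigned graphs by Andr\'en and Markstr\"om~\cite{AM} and by Vinci {\em et al.}~\cite{Vinci}, who give different graphs with equal spectra. Moments of the spectrum have been used as features of signed graphs~\cite{SK}. Similar questions are well known for other invariants. Bollob\'as, Pebody and Riordan~\cite{BPR} conjectured that almost all graphs are determined by their Tutte polynomial, whereas the independence polynomial takes too few values for this to hold~\cite{MaRa}. Koval and Kwan~\cite{KK} showed that exponentially many graphs are determined by their adjacency spectrum, and asked how many such spectra there are. None of these works addresses the model~(\ref{model}) at large $n$, and we know of no earlier estimate of the growth of $M_n$.

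Several of our tools are borrowed. Encoding constraints in auxiliary spins is standard (see e.g.~\cite{DC}). Cancelling states modulo a prime by a symmetry is the basic device of modular counting~\cite{FJ}. Isolating one element of an unknown set by random choices at all scales goes back to Refs.~\cite{KG,VV}, and our labels come from the Sidon sets of Erd\H{o}s and Tur\'an~\cite{ET}.

Section~\ref{sec:curve} recovers $W$ from the curve. Section~\ref{sec:count} states the result on probes and derives Eq.~(\ref{main}). Section~\ref{sec:probe} builds the probe, with the combinatorial details given in the Appendices.

\section{Relevance and the degeneracy of energy levels}
\label{sec:curve}

\begin{theorem}
\label{thm:curve}
For all sufficiently large $n$, two architectures on $n$ spins have the same relevance curve if and only if they have the same degeneracy $W$.
\end{theorem}

\begin{proof}
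We only need to recover $W$ from the curve. Under the uniform distribution on states, $\epsilon$ has mean zero and variance $\binom n2$ for every $\hat J$.

We first show that $W$ is not constant on its support. Let $\epsilon_*=\max|\epsilon(\bs)|$. There are at most $3\epsilon_*$ levels, so a constant $W$ would give $\langle\epsilon^4\rangle\ge\epsilon_*^3/3$. Bonami's inequality states that $\langle\epsilon^4\rangle\le81\langle\epsilon^2\rangle^2$ for a quadratic polynomial in uniform signs~\cite[Ch.~9]{OD}. Hence we would have $\epsilon_*=O(n^{4/3})$. On the other hand, split the spins into halves $I$ and $I'$. Choose the spins of $I$ at random, and align each $s_j$, $j\in I'$, with $\sum_{i\in I}J_{i,j}s_i$. The interaction between the halves then has mean size of order $n^{3/2}$. Flipping $I'$ reverses this term and preserves the others. So $\epsilon_*$ is at least of order $n^{3/2}$, a contradiction for large $n$.

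Now let $W_k$ be the number of states at distance $k$ in $\epsilon$ from the ground level. Put $x=e^{-J}\in(0,1)$, $Z(x)=\sum_kW_kx^k$ and $u=xZ'/Z$. Then
\begin{equation}
H[\bs]=\sigma(x)\equiv\log Z-u\log x,\qquad
H[\bs]-H[E]=\kappa(x)\equiv\frac1Z\sum_kW_kx^k\log W_k .
\end{equation}
Since $xu'$ is the variance of $k$, we have $u'>0$ and $\sigma'=-u'\log x>0$. The function $\kappa$ is rational, and it is not constant by the previous paragraph.

Let a second architecture, denoted by a tilde, have the same curve. Then $\phi=\tilde\sigma^{-1}\circ\sigma$ is an increasing analytic bijection of $(0,1)$, and $\tilde\kappa\circ\phi=\kappa$. As $\tilde\kappa$ is a non-constant rational function, $\phi$ is algebraic. By the Newton--Puiseux theorem, near $x=0$ it is a convergent series in a fractional power of $x$. Thus $\log\phi=\nu\log x+\psi$, where $\nu>0$ and $\psi$ is again such a series. The identity $\sigma=\tilde\sigma\circ\phi$ becomes
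\begin{equation}
\label{puiseux}
(u-\nu\,\tilde u\circ\phi)\log x=\log Z-\log\tilde Z\circ\phi+\psi\,\tilde u\circ\phi .
\end{equation}
The logarithm is not a ratio of two such series, so both sides vanish near $x=0$. In particular $u=\nu\,\tilde u\circ\phi$. Differentiating $\sigma=\tilde\sigma\circ\phi$ now gives
\[
u'\log x=(\tilde u\circ\phi)'\log\phi=\nu^{-1}u'\log\phi .
\]
Hence $\phi=x^\nu$ and $\psi=0$, and Eq.~(\ref{puiseux}) gives $Z(x)=\tilde Z(x^\nu)$. The two spectra, with multiplicities, therefore differ by an increasing affine map. They have the same mean and variance, so they coincide.
\end{proof}

\section{Counting relevance curves}
\label{sec:count}

Consider an architecture on $m$ spins and one of its ground states $\tau$. A coupling is {\em frustrated} if $J_{i,j}\tau_i\tau_j=-1$. Let $f_i$ be the number of frustrated couplings at spin $i$. In the gauge where the ground state is ferromagnetic, $f=(f_1,\ldots,f_m)$ is the degree sequence of the graph of negative couplings. We write $\mathcal A(\tau,f)$ for the set of all architectures that have $\tau$ as a ground state, with these values of $f_i$.

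A {\em probe} of size $k$ is a set of $k$ new spins, together with a choice of $\pm1$ for every coupling that involves at least one of them.

\begin{theorem}
\label{thm:probe}
There is a constant $c_0$ such that the following holds for all sufficiently large $m$ and all integers $k$ with $c_0m^{2/3}\log^3m\le k\le m$. For every $\tau$ and $f$ there is a probe of size $k$ such that different architectures in $\mathcal A(\tau,f)$, when extended by this probe, have different degeneracies $W$. Given $\tau$, $f$ and the probe, the architecture can be computed from $W$ in polynomial time.
\end{theorem}

We prove this in the next Section. It gives a count inside any class of architectures.

\begin{corollary}
\label{cor:count}
Let $n$ be large and let $\mathcal F$ be any set of architectures on $n$ spins. By changing only the couplings that involve the last $O(n^{2/3}\log^3n)$ spins, the members of $\mathcal F$ can be made to have at least $|\mathcal F|\,2^{-O(n^{5/3}\log^3n)}$ different relevance curves. In particular,
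\[
\binom n2-O\!\left(n^{5/3}\log^3n\right)\le\log_2M_n\le\binom{n-1}2 .
\]
\end{corollary}

\begin{proof}
Take $k=\lceil c_0n^{2/3}\log^3n\rceil$ and $m=n-k$. The members of $\mathcal F$ have at least $|\mathcal F|2^{-kn}$ different restrictions to the first $m$ spins. There are at most $(2m)^m$ pairs $(\tau,f)$, so at least a fraction $(2m)^{-m}$ of these restrictions lie in one set $\mathcal A(\tau,f)$. Attach the corresponding probe and apply Theorems~\ref{thm:probe} and~\ref{thm:curve}. The lower bound on $M_n$ is the case where $\mathcal F$ contains all architectures. The upper bound follows by fixing the gauge $J_{1,j}=1$.
\end{proof}

Ref.~\cite{DMX} found that the relevance is sensitive to features that do not affect the thermodynamics. Corollary~\ref{cor:count} shows how numerous these are. At the mean field scale $J=O(1/n)$, changing $o(n^2)$ couplings changes the free energy per spin by $o(1)$. Let $\mathcal F$ consist of the architectures with at most $n^2/\log n$ negative couplings, so that $|\mathcal F|\ge2^{2n^2/\log n}$ for large $n$. We obtain at least $2^{n^2/\log n}$ different relevance curves among machines that, at this scale, all have the limiting free energy of the ferromagnet.

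\section{An architecture that reads out the couplings}
\label{sec:probe}

In the rest of the paper $m$ is large, implicit constants are absolute, and
\[
T=\lceil m^{2/3}\rceil,\qquad\ell=\lceil\log_2m\rceil .
\]
The set of the original $m$ spins is $D$. For a set $X$ of spins we write $s(X)=\sum_{v\in X}s_v$, and likewise $\tau(X)$. We may assume that $|\tau(D)|\le1$. Indeed, a gauge transformation on $D$ that depends only on $\tau$ achieves this without changing $f$, and it can be undone once the probe is attached.

The probe has four parts. A {\em frame} $F$ makes large departures from $\tau$ expensive. A set $A$ of {\em registers} gives each pair of flipped spins an energy and a multiplicity. A set $C$ of {\em checks} detects all other states, and an antiferromagnetic {\em bath} $B$ cancels the states that are detected. We shall read $O(T)$ bits from each of $O(T^2)$ levels, which explains the choice $T^3\approx m^2$.

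\subsection{The probe}

\paragraph{The labels}
There are integers $0\le a_i<4m^2$, $i\in D$, such that the sums $a_i+a_j$ over unordered pairs are all different~\cite{ET}.\footnote{Take a prime $q\in[m,2m]$ and $a_i=2qi+(i^2\bmod q)$ for $i=0,\ldots,m-1$. The sum $a_i+a_j$ determines $i+j$ and $i^2+j^2$ modulo $q$, and hence the pair.} Write $a_i=T\alpha_i+\beta_i$ with $0\le\beta_i<T$, and put
\begin{equation}
\label{labels}
\gamma_i=3\alpha_i+\frac{1+\tau_i}2\le12T^2,\qquad w_i=f_i+8\gamma_i\le97T^2 .
\end{equation}
The sum $\gamma_i+\gamma_j$ determines both $\alpha_i+\alpha_j$ and $\tau_i+\tau_j$. Therefore {\em pairs with the same $\gamma_i+\gamma_j$ have the same $\tau_i+\tau_j$ and different values of $\beta_i+\beta_j$}.

\paragraph{The registers and the checks}
We shall extend $\tau$ to $V=D\cup F$. Given a state $\bs$, we denote by $S=\{v\in V:s_v\ne\tau_v\}$ the set of flipped spins, and we put $t=|S|$. The following Lemma is proved in the Appendices.

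\begin{lemma}
\label{lem:checks}
There are integers $n_A=O(T\ell)$ and $r=\Theta(T\ell^3)$, which depend only on $m$, with $r$ a multiple of $2T$, such that the following holds. Let $V\supset D$ have at most $2m$ spins, and let $\tau\in\{\pm1\}^V$ satisfy $\tau(V)=0$. Let $R^+,R^-\subset V\setminus D$ be sets of $T\ell$ spins on which $\tau=+1$ and $\tau=-1$, respectively. Then there are a set $A$ of $n_A$ new spins, sets $Y_u\subset R^+$ for $u\in A$, sets $X_1,\ldots,X_r\subset V\cup A$, non-zero integers $b_1,\ldots,b_r$, and a collection of {\em admissible} states of $V\cup A$, with these properties.
\begin{enumerate}[i)]
\item In an admissible state, $S$ is a pair $\{i,j\}\subset D$, and
\[
s(A)=0,\qquad\sum_{u\in A}|Y_u|\frac{1-s_u}2=w_i+w_j,\qquad s(X_c)=b_c\quad(c=1,\ldots,r).
\]
Each pair occurs in exactly $2^{\beta_i+\beta_j}$ admissible states.
\item In a state with $t\le T$ that is not admissible, $s(X_c)=0$ for at least $3T$ values of $c$.
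\item In every state, $|s(X_c)|\le2t+800T$ for all $c$.
\end{enumerate}
\end{lemma}

The set $C$ contains one spin for each $c=1,\ldots,r$. We call the check $c$ {\em silent} when $s(X_c)=0$.

\paragraph{The bath}
By the prime number theorem, $\sum_{5r<p\le10r}\log p\sim5r$. Divide this range into intervals of length $2T$. In one of them, say $(N_0,N_0+2T]$, the product $Q$ of the primes exceeds $4^T$. The bath has $N\in\{N_0-2,N_0-1\}$ spins, where we choose the parity of $N$ so that $m+k-n_A-r-N$ is even. Thus
\begin{equation}
\label{primes}
Q>4^T,\qquad N+1<p\le N+3T\quad\text{for every prime }p\mid Q .
\end{equation}

\paragraph{The frame}
Let $k_0=n_A+r+N\le12r$. The frame consists of the remaining $k-k_0$ spins, so $|V|$ is even and at most $2m$. We choose the constant $c_0$ so that $|F|\ge2000k_0$. Extend $\tau$ to $F$ so that $\tau(V)=0$, select $R^\pm\subset F$, and apply Lemma~\ref{lem:checks}.

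\paragraph{The couplings}
For $u\in F$ and $v\in V$ we set $J_{u,v}=\tau_u\tau_v$. Every coupling that involves a spin outside $V$ equals $-1$, with two exceptions. A register $u$ has coupling $+1$ with the spins of $Y_u$, and a check $c$ has coupling $+1$ with the spins of $X_c$. All these choices depend only on $\tau$ and $f$.

Let $\epsilon_V$ be the part of $\epsilon$ that comes from couplings inside $V$, and let $\mu$ be the magnetisation of all $n=m+k$ spins. The sum of $s_us_v$ over the pairs not contained in $V$ is $(\mu^2-s(V)^2-k_0)/2$. Therefore $\epsilon(\bs)=\epsilon_0+\Delta(\bs)$, where
\begin{equation}
\label{Delta}
\Delta=\bigl[\epsilon_V(\bs)-\epsilon_V(\tau)\bigr]+\frac{\mu^2-s(V)^2}2
+2\sum_{u\in A}\bigl[|Y_u|-s_us(Y_u)\bigr]-2\sum_{c\in C}s_cs(X_c)
\end{equation}
and $\epsilon_0=\epsilon_V(\tau)-k_0/2-2\sum_u|Y_u|$. All the square brackets in Eq.~(\ref{Delta}) are non-negative. Since $\epsilon_V(\tau)=-\binom{|V|}2+\sum_if_i$, the constant $\epsilon_0$ is the same throughout $\mathcal A(\tau,f)$. So $W$ gives us the generating function
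\[
G(x)=\sum_{\bs}x^{\Delta(\bs)},
\]
whose exponents are integers or half-integers. We call an exponent {\em low} if it is at most $800T^2$. We shall compute the coefficients of the low exponents modulo $Q$.

\subsection{Large excitations have high energy}

Suppose that $T<t\le|V|/2$, and let $t_F=|S\cap F|$. The couplings inside $D$ give a non-negative contribution to $\epsilon_V(\bs)-\epsilon_V(\tau)$, because $\tau$ is a ground state. Each coupling that joins $S$ to $V\setminus S$ and involves the frame contributes $2$. The number of these couplings is at least
\[
\max\{t_F(|V|-t),\ (|F|-t_F)t\}\ge|F|t/2 .
\]
So the first term of Eq.~(\ref{Delta}) is at least $|F|t$. The second is at least $-2k_0t$, because $|s(V)|\le2t$ and $|\mu-s(V)|\le k_0$. The last is at least $-1604rt$, by Lemma~\ref{lem:checks}~{\em iii)}. Hence
\[
\Delta\ge(|F|-2k_0-1604r)\,t\ge rT>800T^2 .
\]
Only states with $t\le T$, and their images under a global flip, can therefore have low exponents. The two groups contribute equally to $G$.

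\subsection{States that are not admissible cancel modulo $Q$}

Fix a state of $V\cup A$ with $t\le T$ that is not admissible, and a prime $p\mid Q$. By Lemma~\ref{lem:checks}~{\em ii)} and Eq.~(\ref{primes}), we can select $p-N$ silent checks. Together with the bath they form a set of $p$ spins that enter Eq.~(\ref{Delta}) only through $\mu$. Summing over these spins produces the binomial coefficients $\binom pj$, which are divisible by $p$ unless $j=0$ or $j=p$.

Modulo $p$, we may then assume that these $p$ spins are all equal. In that case $|s(B)|=N\ge5r-2$, and
\[
|\mu|\ge N-r-n_A-2T\ge3r .
\]
Such a magnetisation is expensive. Eq.~(\ref{Delta}) and Lemma~\ref{lem:checks}~{\em iii)} give
\[
\Delta\ge\tfrac92r^2-2T^2-1604\,rT>800T^2,
\]
because $r/T\to\infty$. So the contribution of the fixed state to the coefficient of any low exponent is divisible by $p$. This holds for every prime factor of the square-free number $Q$, so the contribution is divisible by $Q$.

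\subsection{The remaining levels determine the couplings}

Now fix an admissible state with $S=\{i,j\}$. The first term of Eq.~(\ref{Delta}) equals
\[
4(|V|-1)-4f_i-4f_j-4J_{i,j}\tau_i\tau_j .
\]
By Lemma~\ref{lem:checks}~{\em i)} the third term equals $4(w_i+w_j)$, which cancels $f_i$ and $f_j$ by Eq.~(\ref{labels}). Moreover $s(V)=-2(\tau_i+\tau_j)$ and $\mu=s(V)+s(B)+s(C)$. Let $\pi\in\{0,1\}$ be the parity of $n$, and hence of $\mu$. The sum over the bath and the checks has the form
\[
\sum_{\bs_B,\bs_C}x^{\mu^2/2-2\sum_cs_cb_c}=x^{\pi/2-2\sum_c|b_c|}\,U_{\tau_i+\tau_j}(x),
\]
where $U_{-2}$, $U_0$ and $U_2$ are polynomials with integer coefficients that do not depend on $\hat J$.

The constant term of each $U$ counts the states with $s_c=\operatorname{sign}b_c$ for all $c$ and $|\mu|=\pi$. The bath can produce these values of $\mu$, since $N\ge r+5$. The constant term is thus a non-zero binomial coefficient, of the form $\binom Nq$ if $\pi=0$, and $\binom Nq+\binom N{q+1}=\binom{N+1}{q+1}$ if $\pi=1$. All prime factors of $Q$ exceed $N+1$, so $2U(0)$ is invertible modulo $Q$.

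Collecting the three cases, we find that for all low exponents
\begin{equation}
\label{readout}
G(x)\equiv2\sum_{\{i,j\}\subset D}2^{\beta_i+\beta_j}\,x^{\Delta_{i,j}}\,U_{\tau_i+\tau_j}(x)\pmod Q,
\end{equation}
where
\begin{equation}
\label{Dij}
\Delta_{i,j}=\Delta_0+32(\gamma_i+\gamma_j)-2(\tau_i+\tau_j)^2-4J_{i,j}\tau_i\tau_j
\end{equation}
and $\Delta_0=4(|V|-1)+\pi/2-2\sum_c|b_c|$. For either value of $J_{i,j}$ we have $\Delta_{i,j}\le8m+768T^2+4$, so these exponents are low.

We recover the couplings in increasing order of $g=\gamma_i+\gamma_j$. Suppose that those with smaller values of $g$ are known, and subtract their terms from Eq.~(\ref{readout}). The pairs with the current value of $g$ share the value $\theta=\tau_i+\tau_j$. Consider the exponent $\Delta_0+32g-2\theta^2-4$. Pairs with a larger value of $g$ do not contribute to it, because their exponents are at least $\Delta_0+32g+20$. Among the current pairs, only those that are not frustrated contribute. The coefficient of this exponent is therefore
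\[
2U_\theta(0)\sum_{\substack{\gamma_i+\gamma_j=g\\ J_{i,j}\tau_i\tau_j=1}}2^{\beta_i+\beta_j}\pmod Q .
\]
Dividing by $2U_\theta(0)$ gives the sum modulo $Q$. It is a sum of distinct powers of two, each at most $2^{2T-2}$, so it is smaller than $Q$ and we know it exactly. Its binary digit in position $\beta_i+\beta_j$ tells whether $J_{i,j}$ is frustrated.

This recovers every coupling. The polynomials $U_\theta$ can be computed by adding one spin at a time and keeping track of $\mu$. All polynomials involved have polynomially many terms, with coefficients of $O(n)$ digits. So the procedure takes polynomial time, and Theorem~\ref{thm:probe} is proved.\qed

\section{Conclusion}

To leading order, it takes as many bits to specify a relevance curve of a $\pm J$ machine as to specify its architecture. The coincidences that appear at $n=8$ and $n=9$ can only affect lower order terms of $\log M_n$. The reason is that a sub-extensive set of spins can transfer the couplings of any machine into the degeneracies of its energy levels, which in turn are fixed by the curve.

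These results concern exact curves and exact degeneracies, and they say nothing on what can be measured from a finite sample. Nor do they show that a typical architecture, without a probe, is determined by its curve up to symmetry. If that were so, the deficit $\binom n2-\log_2M_n$ would be of order $n\log n$, against the bound $O(n^{5/3}\log^3n)$ proved here. Which of the two is closer to the truth remains open.

\appendix

\section{The registers}
\label{app:reg}

We start the proof of Lemma~\ref{lem:checks} by describing the admissible states as the solutions of a system of equations. Let $R=R^+\cup R^-$ and $V_0=V\setminus R$, so that $\tau(V_0)=0$.

\paragraph{Digits and partitions}
Give each $v\in V_0$ a list of binary digits $\lambda_1(v),\ldots,\lambda_d(v)$. It consists of $\lfloor\log_2(97T^2)\rfloor+1$ digits for $w_v$, of $\lceil\log_2T\rceil$ digits for $\beta_v$, and of a last digit that equals $1$ exactly when $v\notin D$. We set $w_v=\beta_v=0$ outside $D$. Then $d=O(\ell)$ and $2^d\ge8m$.

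Choose $d$ independent uniformly random maps $V_0\to\{1,\ldots,16T\}$. If a set of $t\le T$ spins has fewer than $t/2$ images under one map, then more than $t/2$ of its elements repeat an earlier value. This has probability at most $2^t16^{-t/2}=2^{-t}$. Since $\sum_{t\ge1}(2m\,2^{-d})^t<1$, we can fix the maps so that every such set has at least $t/2$ images under at least one of them.

Split the fibres of the $l$-th map according to the values of $\tau$ and of $\lambda_l$. Cut the resulting sets into as few parts as possible of size at most $\lceil m/T\rceil$. This gives at most $64T+2T$ parts, and we add empty ones to obtain exactly $K=66T$. Call them $P_{l,1},\ldots,P_{l,K}$, listing first those on which $\lambda_l=1$. Refining a partition does not decrease the number of parts that a set meets, so
\begin{equation}
\label{expand}
\text{every set of $t\le T$ spins of $V_0$ meets at least $t/2$ parts of one of the $d$ partitions.}
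\end{equation}

\paragraph{Bits and counters}
A {\em bit} $z\in\{0,1\}$ is stored in two register spins $z^+$ and $z^-$, with $s_{z^+}=1-2z$ and the equation $s_{z^+}+s_{z^-}=0$. A linear equation among distinct bits, with coefficients $\pm1$, can then be written as
\begin{equation}
\label{eqform}
s(X)=b_X .
\end{equation}
Here $X$ contains $z^+$ if the coefficient of $z$ is $+1$, and $z^-$ if it is $-1$. A {\em counter} consists of three bits with the equation $z=z'+z''$, and its value is $z+z'$. Each of the values $0,1,2$ corresponds to exactly one solution.

For each $l$ we introduce counters $y_{l,1},\ldots,y_{l,K}$ and $\sigma_{l,0},\ldots,\sigma_{l,K}$, with
\begin{equation}
\label{sums}
\sigma_{l,0}=0,\qquad\sigma_{l,q}=\sigma_{l,q-1}+y_{l,q},\qquad\sigma_{l,K}=2 .
\end{equation}
Let $n_l$ denote the counter $\sigma_{l,q}$, where $q$ is the number of non-empty parts on which $\lambda_l=1$. A {\em chain of copies} of $n_l$ is a sequence of new counters, each required to equal the previous one, with the first equal to $n_l$. We add the following.
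\begin{enumerate}[a)]
\item For the last digit, the equation $n_d=0$.
\item For a digit $l$ of $w$ with place value $2^j$, a chain of $\lceil2^j/T\rceil$ copies of $n_l$. We give these copies integer weights in $[1,T]$ that add up to $2^j$. For a copy with value $z+z'$ and weight $\omega$, we let $Y_{z^+}=Y_{z'^+}$ be a set of $\omega$ spins of $R^+$. All other sets $Y_u$ are empty.
\item For a digit $l$ of $\beta$ with place value $2^j$, a chain of $2^j$ copies of $n_l$. For each copy, with value $z+z'$, we add four bits and the equations $z=z_1+z_2$ and $z'=z_3+z_4$. These have $2^{z+z'}$ solutions.
\end{enumerate}
The number $n_A$ of register spins depends only on $m$, and it is $O(dK+T)=O(T\ell)$. We call all the equations introduced so far {\em internal}. Each involves at most six spins, and each spin occurs in a bounded number of them.

The {\em external} equations are $|S\cap P_{l,q}|=y_{l,q}$. They too have the form~(\ref{eqform}). Let $P$ be a part whose counter has value $y=z+z'$. If $\tau=+1$ on $P$, or if $P$ is empty, take $X=P\cup\{z^-,z'^-\}$ and $b_X=|P|-2$. Otherwise take $X=P\cup\{z^+,z'^+\}$ and $b_X=2-|P|$. When the internal equations hold,
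\begin{equation}
\label{exterr}
|s(X)-b_X|=2\,\bigl|\,y-|S\cap P|\,\bigr| .
\end{equation}

\paragraph{Admissible states}
A state is admissible if $S\cap R=\emptyset$ and all the equations hold. The external equations and Eq.~(\ref{sums}) then give $|S|=2$ and $n_l=\sum_{v\in S}\lambda_l(v)$. By a), $S=\{i,j\}\subset D$. Conversely, each such pair fixes all the counters consistently, and leaves $2^{\beta_i+\beta_j}$ choices for the bits added in c). The weights in b) give $\sum_u|Y_u|(1-s_u)/2=w_i+w_j$. Finally $s(A)=0$, because the register spins come in opposite pairs. This proves Lemma~\ref{lem:checks}~{\em i)}, apart from the statement on the sets $X_c$.

\section{The checks}
\label{app:checks}

It remains to choose the sets $X_c$ so that any violation silences many checks at once.

\paragraph{Families of equations}
We divide the equations into $O(\ell)$ families, each made of at most $K$ equations whose sets $X$ are disjoint. The external equations of one partition form one family. The internal equations are split by greedy colouring into a bounded number of classes with disjoint sets, and each class is cut into $O(\ell)$ families. In every family
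\begin{equation}
\label{moments}
\sum_Xb_X=O(T),\qquad\sum_Xb_X^2=O(T^2).
\end{equation}
For internal families this follows from $|b_X|\le6$. For external ones it follows from $\tau(V_0)=0$ and from $K(m/T+3)^2=O(T^2)$.

The {\em error} of an equation is the even integer $s(X)-b_X$. We call it {\em small} if its modulus is at most $16$. Consider a state with $t\le T$ and $S\cap R=\emptyset$ that is not admissible. We claim that {\em some family contains violated equations, at least half of which have a small error}.

If an internal equation is violated, its family will do, since all its errors have modulus at most $12$. Otherwise an external equation is violated and Eq.~(\ref{exterr}) applies. If $t\le8$, all errors are small. If $t\ge9$, take a partition in which $S$ meets at least $t/2$ parts, by~(\ref{expand}). At most $t/9$ parts contain nine or more spins of $S$, and only these can have an error that is not small. By Eq.~(\ref{sums}), at most $2\le2t/9$ parts have a non-zero counter. So at least $t/2-t/9-2t/9=t/6$ equations are violated with a small error. This proves the claim.

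\paragraph{A random check}
Let $\rho=T\ell=|R^\pm|$. We draw a random set $X_*$ by one of two procedures, each used with probability $1/2$. Within each procedure, all choices are uniform and independent.
\begin{enumerate}[1.]
\item Choose a sign $\pm$ and an integer $j$ with $2\le2^j\le\rho$. Let $X_*$ consist of a random subset of $R^\pm$ of size $2^j$ and a random subset of $R^\mp$ of size $2^j-2$.
\item Choose a family, an integer $j$ with $1\le2^j\le8K$, and $b\in\{\pm2,\pm4,\ldots,\pm16\}$. Keep each equation of the family independently with probability $2^{-j}$. Let $X'$ be the union of the sets kept, and let $b'$ be the sum of their values $b_X$. If $|b-b'|\le\rho$, obtain $X_*$ by adding to $X'$ a set of $|b-b'|$ spins, taken from $R^+$ if $b>b'$ and from $R^-$ otherwise. If $|b-b'|>\rho$, let $X_*$ consist of two spins of $R^+$.
\end{enumerate}
In all cases $s(X_*)$ takes one and the same non-zero value, of modulus at most $16$, on all admissible states. This gives the remaining statement in {\em i)}. Also, $X_*$ contains at most $6K$ register spins. Comparing an arbitrary state with an admissible one, we get
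\[
|s(X_*)|\le16+2(t+2)+12K\le2t+800T,
\]
which is {\em iii)}.

Fix a state with $t\le T$ that is not admissible. We show that, for an absolute constant $c_1>0$,
\begin{equation}
\label{silent}
P\{s(X_*)=0\}\ge c_1/\ell^2 .
\end{equation}

Suppose first that $S$ meets $R$. Let $t^\pm=|S\cap R^\pm|$, and assume by symmetry that $t^+\ge t^-$. Since $\rho\ge8T$, there is an allowed value of $j$ for which $\eta=t^+2^j/\rho$ lies in $(1/8,1/4]$. The first procedure is used with this $j$ and with the sign $+$ with probability $\Omega(1/\ell)$. In that case $\xi=|X_*\cap S\cap R^+|$ has mean $\eta$, and $\langle\xi(\xi-1)\rangle\le\eta^2$. Hence
\[
P\{\xi=1\}\ge\langle\xi(2-\xi)\rangle\ge\eta(1-\eta)\ge3/32 .
\]
Independently, $X_*$ misses $S\cap R^-$ with probability at least $3/4$. When both events occur, $s(X_*)=0$.

Suppose now that $S\cap R=\emptyset$. Take the family given by the claim, and let $q\le K$ be its number of violated equations. Take $j$ with $q2^{-j}\in(1/8,1/4]$. The second procedure is used with this family and this $j$ with probability $\Omega(1/\ell^2)$. In that case, the probability that exactly one violated equation is kept, and that its error is small, is at least
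\[
\frac q2\,2^{-j}\left(1-q2^{-j}\right)\ge\frac3{64}.
\]
By Eq.~(\ref{moments}), $\langle b'^2\rangle=O(T^2)$, so the event $|b'|>\rho-16$ has probability $O(1/\ell^2)$. Outside this event, $s(X_*)$ equals $b$ plus the sum of the errors of the equations kept. Finally, $b$ is the opposite of a given small non-zero error with probability $1/16$. This proves Eq.~(\ref{silent}).

\paragraph{Choosing the checks}
Let $X_1,\ldots,X_r$ be independent copies of $X_*$, where $r=2c_2T\ell^3$ and $c_2$ is a large integer constant. For a fixed state as above, the expected number of silent checks is at least $2c_1c_2T\ell$. By Chernoff's bound, fewer than $c_1c_2T\ell$ are silent with probability at most $e^{-c_1c_2T\ell/4}$. The number of states of $V\cup A$ with $t\le T$ is at most $2^{n_A}(2m+1)^T=e^{O(T\ell)}$, with a constant that does not depend on $c_2$. For $c_2$ large enough, some choice of $X_1,\ldots,X_r$ therefore has at least $c_1c_2T\ell\ge3T$ silent checks in every such state that is not admissible. This is {\em ii)}, and Lemma~\ref{lem:checks} is proved.\qed

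\end{document}
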